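# A Frequency-domain Test for Local Exponential Stabilization of Systems with Center Manifolds by Event-triggered Linear Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a plant has uncontrollable modes on the imaginary axis, a smooth controller leaves a center manifold along which the state converges slowly, if at all. In this work, we show that an event-triggered implementation need not inherit this behaviour. We consider plants whose center dynamics has no term quadratic in the input, a class that contains the input-affine plants. A frequency-domain test on the quadratic terms is shown to be necessary, even with arbitrary open-loop inputs, for a local exponential estimate in the weighted norm $\|y\|^{1/2}+\|z\|$. Here $y$ is the center state and $z$ is the controllable state. When the test holds, this estimate is achieved by sampling a suitably designed high-gain linear controller at suitable times, regardless of the stability of the reduced system. The inter-event times take finitely many values, and the hold is primed once with a constant input of fixed direction. For analytic single-input systems that meet a nondegeneracy condition, exponential convergence is obtained without priming. The examples are the nonholonomic integrator, the Mobile Inverted Pendulum (MIP) robot, and a plant that no continuous static feedback can stabilize.

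## I. Introduction

The instants at which a control loop is closed are usually regarded as a cost. Event-triggered control [1], [2] reduces this cost by updating the input only when the state calls for it. In the emulation approach, the continuous-time loop is the benchmark, and the trigger is designed to lose little relative to it.

For a plant with uncontrollable modes on the imaginary axis, this benchmark is a poor one. A smooth controller leaves a center manifold, and by the Reduction Theorem the loop is only as good as the dynamics on that manifold [3], [4]. Event-triggered control of such plants was initiated by Saradagi, Mahindrakar and Tallapragada [5] and developed with Muralidharan in [6]. Their triggering conditions require an asymptotically stable reduced system and reproduce its slow convergence. They also report that the sampled trajectories can oscillate about the center manifold. This suggests a question which, to our knowledge, has not been asked. *Can oscillations caused by the trigger drive the center state to the origin exponentially, even when the reduced system is unstable?*

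Several ways around the limitations of smooth feedback, such as Brockett's obstruction [7], are known. They use discontinuous sample-and-hold laws [8], or non-Lipschitz time-varying and iterated open-loop laws [9]–[11]. The work closest to ours is that of Coron and Rivas [12], who construct time-varying stabilizing laws from the quadratic approximation of the plant under a sufficient condition. Controllability through quadratic terms is studied in [13], [14]. In these stabilizing designs, the oscillations or the discontinuities are built into the control law. Here the law is linear and time-invariant, and the trigger only decides when it is sampled. It is known that event times can carry information over a channel [15]. We use them to steer modes that the linearization cannot reach.

The main contributions are as follows. All results are local, and they assume that the center dynamics has no term quadratic in the input.

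1. We give a frequency-domain test that is necessary and sufficient for a weighted exponential estimate under event-triggered linear feedback with a primed hold (Proposition 3). The gain is part of the design. The same test is necessary for arbitrary open-loop inputs, so restricting to sampled linear feedback loses no plant. The number of inputs and the imaginary spectrum, including Jordan blocks, are unrestricted.
2. For analytic single-input systems that pass the test, we remove the priming, provided the input is not constant along any nonzero solution of the continuous-time loop (Proposition 4). Every applied input is then a sample of the controller.
3. As a consequence, the instability half of the Reduction Theorem fails for event-triggered loops. Sampling a linear law can stabilize a plant that violates Brockett's condition (Example 3).

Section II fixes notation. Section III sets up the problem and states the test. Section IV shows how event times control the center modes of a quadratic model. Section V proves the main result, Section VI removes the priming, and Section VII concludes.

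## II. Notations and Preliminaries

We write $(y;z)$ for a stacked vector, $j=\sqrt{-1}$, $\mathsf e_a$ for the $a$-th unit vector and $\mathbf 1$ for the vector of ones. Transposition does not involve conjugation. For $x=(y;z)$ and $r>0$, let
$$\rho(x)=\|y\|^{1/2}+\|z\|,\qquad \delta_r x=(r^2y;rz),$$
so that $\rho(\delta_rx)=r\rho(x)$. This is the usual weighting for quadratic approximations [12].

A *left eigenvector of $A_1$ with frequency* $\theta\in\mathbb R$ is a nonzero $\xi\in\mathbb C^k$ with $\xi^\top A_1=j\theta\xi^\top$. It is taken to be real when $\theta=0$.

The following result is used in Section VI.

**Theorem 1** (Łojasiewicz inequality [16]). *If a real analytic function $\Theta$ has an isolated zero at the origin, then $|\Theta(x)|\ge c\|x\|^{2p}$ near the origin, for some $c>0$ and some integer $p\ge1$.*

## III. Problem Setup

### A. Plant and controller

Following [6], we consider
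$$\dot y=A_1y+g_1(y,z,u),\qquad \dot z=A_2z+B_2u+g_2(y,z,u),\tag{1}$$
where $y\in\mathbb R^k$, $z\in\mathbb R^{n-k}$, $u\in\mathbb R^m$ and $x=(y;z)$.

**Assumption 1.** The functions $g_1,g_2$ are $C^2$ and vanish at the origin together with their first derivatives. The eigenvalues of $A_1$ are on the imaginary axis. The pair $(A_2,B_2)$ is controllable and $B_2$ has rank $m$. Finally, $\partial^2g_1/\partial u^2=0$ at the origin.

The last condition holds for all input-affine plants. The controllers have the structure used in [4], [6],
$$K(x)=K_{11}z+K_{12}y+K_n(y),\tag{2}$$
where $A_K=A_2+B_2K_{11}$ is Hurwitz and $K_n$ is $C^2$ with $K_n(y)=\mathcal O(\|y\|^2)$. The continuous-time loop has a $k$-dimensional center manifold, and the dynamics on it is called the reduced system. The origin is asymptotically stable, or unstable, if the reduced system is [3].

### B. Event-based control

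A *triggering rule* selects event times $0=t_0<t_1<\cdots$ causally from the state, and
$$u(t)=K(x(t_i)),\qquad t\in[t_i,t_{i+1}),\quad i\ge1.\tag{3}$$
The rule may have memory and may schedule several events ahead, as in self-triggered control [17]. There are two ways to start.

- In a *plain start*, (3) also holds for $i=0$.
- In a *primed start*, $t_1=\bar\tau$ and $u=r_0\bar u$ on $[0,t_1)$. The data $\bar\tau$ and $\bar u$ are fixed in advance. The number $r_0$, which is known to the rule, is any small upper bound for a fixed multiple of $\rho(x(0))$.

Priming therefore uses no information about the direction of the initial state.

### C. Small measurement errors give slow convergence

The relative thresholds of [6], with a small threshold parameter, enforce a bound of the form
$$\|u-K_{11}z\|\le\sigma\|z\|+M\|y\|^q\tag{4}$$
with $q=1$. So does continuous feedback. No rule of this kind can answer our question.

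**Proposition 1.** *Let Assumption 1 hold and let $A_K$ be Hurwitz. There is $\sigma>0$ such that, for all $q>1/2$ and $M>0$, the following holds in a small enough neighbourhood of the origin. If a solution with $z(0)=0$ and $y(0)\ne0$ stays in this neighbourhood, converges to the origin and satisfies (4), then $t^{-1}\ln\|y(t)\|\to0$.*

*Proof.* We may assume $q\le1$. Let $V=(z^\top P_Kz)^{1/2}$, where $A_K^\top P_K+P_KA_K=-I$. For small $\sigma$ there is $a>0$ such that $\dot V\le-2aV+\mathcal O(\|y\|^q)$ near the origin.

For every $\varepsilon>0$, there is a Euclidean norm $\|\cdot\|_\varepsilon$ whose logarithm changes at a rate of at most $\varepsilon$ along $\dot y=A_1y$. Put $Y=\|y\|_{a/2}$, write $\dot V\le-2aV+M'Y^q$, and fix $L>M'/a$.

While $V\le2LY^q$, we have $g_1=\mathcal O(Y^{2q})$, and hence $\dot Y\ge-aY$ near the origin. If in addition $V\ge LY^q$, then
$$\tfrac{d}{dt}(V-LY^q)\le(M'-aL)Y^q<0.$$
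Thus $V\le LY^q$ and $Y>0$ at all times, and $\dot y=A_1y+\mathcal O(\|y\|^{2q})$. Since $y\to0$ and $2q>1$, for every $\varepsilon>0$ we eventually have $\frac{d}{dt}\ln\|y\|_\varepsilon\ge-2\varepsilon$. The claim follows. ∎

We must therefore allow the trigger to produce oscillations of size about $\|y\|^{1/2}$. At this size, the quadratic terms of $g_1$ matter.

### D. A frequency-domain test

Let $Q(z,u)$ be the quadratic Taylor polynomial of $g_1(0,z,u)$. For $\xi\in\mathbb C^k$, let $Q_\xi$ be the symmetric matrix of the form $\xi^\top Q$. Define
$$G(s)=\big((sI-A_2)^{-1}B_2;\ I_m\big),\qquad \Pi_\xi(s_1,s_2)=G(s_1)^\top Q_\xi\,G(s_2).$$

**Definition 1.** The plant *passes the test* if every left eigenvector $\xi$ of $A_1$, with frequency $\theta$, satisfies the following.

- If $\theta=0$, the Hermitian matrix $\Pi_\xi(-j\omega,j\omega)$ has a negative eigenvalue for some real $\omega$ at which it is defined.
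- If $\theta\ne0$, the rational matrix $s\mapsto\Pi_\xi(j\theta-s,s)$ is not identically zero.

To interpret the test, consider the linear system
$$\dot z=A_2z+B_2u\tag{5}$$
and the integral $I_\xi=\int e^{-j\theta t}\xi^\top Q(z,u)\,dt$. A *loop* is a solution of (5) on an interval $[0,T]$, with bounded input and $z(0)=z(T)=0$. The next lemma is a standard argument from the theory of quadratic differential forms [18].

**Lemma 1.** *If the test fails at $\xi$, then every square-integrable solution of (5) on $\mathbb R$ has $I_\xi\ge0$ when $\theta=0$, and $I_\xi=0$ when $\theta\ne0$. If the test holds at $\xi$, then some loop has $I_\xi<0$ when $\theta=0$, and $I_\xi\ne0$ when $\theta\ne0$.*

*Proof.* The Fourier transform of a square-integrable solution is $G(j\omega)\hat u(\omega)$ almost everywhere. Hence
$$I_\xi=\frac1{2\pi}\int\hat u(\theta-\omega)^\top\,\Pi_\xi(j\theta-j\omega,j\omega)\,\hat u(\omega)\,d\omega.\tag{6}$$
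Since $\hat u(-\omega)=\overline{\hat u(\omega)}$, this proves the first claim.

For the second claim, let $N(s)=\det(sI-A_2)G(s)$ and $D=d/dt$. For each real $\phi\in C_c^\infty(\mathbb R;\mathbb R^m)$, the pair $(z;u)=N(D)\phi$ is a loop after a time shift.

Suppose $\theta=0$. Choose a real Schwartz function $\phi$ whose transform is concentrated near $\pm\omega$, along an eigenvector for the negative eigenvalue and its conjugate. Then (6) is negative. It remains negative when $\phi$ is approximated in the Schwartz topology by a compactly supported function.

Suppose $\theta\ne0$ and $I_\xi=0$ for every $\phi$. Polarization and integration by parts give $N(j\theta-D)^\top Q_\xi N(D)\phi=0$ for every $\phi$. This means that the test fails at $\xi$. ∎

## IV. Control of the Center Modes through the Event Times

In this section, Assumption 1 holds and we work with the *quadratic model*
$$\dot y=A_1y+Q(z,u),\qquad \dot z=A_2z+B_2u.\tag{7}$$

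### A. Change of variables and choice of a controller

Choose linear coordinates $z=(\eta;\zeta)$ in which $B_2=(0;I_m)$. Then
$$\dot\eta=A_\eta\eta+B_\eta\zeta,$$
the pair $(A_\eta,B_\eta)$ is controllable, and $u-\dot\zeta$ is linear in $z$. The component $\eta$ may be absent, in which case the corresponding matrices below are empty.

Since $Q$ has no term quadratic in $u$, we can write
$$Q=Q_0(z)+L_1(\eta,\dot\zeta)+L_2(\zeta,\dot\zeta),$$
with $Q_0$ quadratic and $L_1,L_2$ bilinear. Let $S$ be the skew-symmetric part of $L_2$, and put
$$\chi=y-L_1(\eta,\zeta)-\tfrac12L_2(\zeta,\zeta).$$
Differentiation gives
$$\dot\chi=A_1\chi+R(z)+S(\zeta,\dot\zeta)\tag{8}$$
for a quadratic map $R$. This change of variables commutes with $\delta_r$.

Let $R_\xi$ be the symmetric matrix of the form $\xi^\top R$, and let $R^0_\xi$ be its $\zeta\zeta$ block. At both ends of a loop, $\chi=y$. Consequently, if $\xi$ is a left eigenvector with $\xi^\top S=0$, every loop satisfies
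$$I_\xi=\int e^{-j\theta t}z^\top R_\xi z\,dt.\tag{9}$$

For a matrix $F$ to be chosen in Lemma 4, we set $\nu=\zeta-F\eta$ and take
$$K_{11}z=-\kappa\Lambda\nu,\qquad \Lambda=\operatorname{diag}(1,\tfrac12,\dots,\tfrac1m),\qquad \epsilon=1/\kappa.\tag{10}$$
With $A_F=A_\eta+B_\eta F$, we have $\dot\eta=A_F\eta+B_\eta\nu$, and $\dot\nu-u$ is linear in $z$. If $A_F$ is Hurwitz, then $A_K$ is Hurwitz for large $\kappa$. Indeed, the sum of $\|\nu\|^2$ and a quadratic Lyapunov function for $A_F$ is then a Lyapunov function.

We write states as $(\chi;\eta;\nu)$, and call a state *regular* if no component of $\nu$ is zero.

### B. Bursts of events

A *burst* consists of $m$ consecutive sampling intervals of lengths $\epsilon s_1,\dots,\epsilon s_m$. Step sizes equal to the reciprocal eigenvalues annihilate a vector, as in Richardson's iteration [19]. The next lemma shows that a slight change in these step sizes loads any desired value into the hold.

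**Lemma 2.** *Consider (7) with the sampled feedback (10).*

1. *The state at the end of a burst is a smooth function of the initial state, of $s=(s_1,\dots,s_m)$ and of $\epsilon$, including at $\epsilon=0$.*
2. *For $\epsilon=0$ and $s=s^\circ=(1,2,\dots,m)$, the burst is the reset*
$$(\chi;\eta;\nu)\mapsto(\chi+J(\eta,\nu);\eta;0),\tag{11}$$
*where*
$$J(\eta,\nu)=-S(F\eta,\nu)+\sum_{a<b}\alpha_{ab}\nu_a\nu_bS(\mathsf e_a,\mathsf e_b),\qquad \alpha_{ab}>0.$$
3. *Let $x^\circ$ be regular and let $u^\circ\in\mathbb R^m$. There is a continuous function $s(x,\epsilon)$ near $(x^\circ,0)$, with $s(x^\circ,0)=s^\circ$, such that for $\epsilon>0$ the sample $K_{11}z$ taken at the end of the burst equals $u^\circ$.*

*Proof.* In the time variable $\kappa t$, the equations are
$$z'=\epsilon A_2z-B_2\Lambda\nu(t_i),\qquad \chi'=\epsilon\big(A_1\chi+R(z)\big)+S(\zeta,\zeta').$$
This proves 1).

At $\epsilon=0$, the component $\eta$ is constant and $\nu$ moves along a polygon. Its vertices $\nu^0,\dots,\nu^m$ are
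$$\nu_a^l=\pi_l(a)\nu_a,\qquad \pi_l(a)=\prod_{i\le l}(1-s_i/a).$$
For $s=s^\circ$, we have $\nu^m=0$, and $\chi$ changes by $-S(F\eta,\nu)+\sum_lS(\nu^{l-1},\nu^l)$. Expanding this sum gives (11) with
$$\alpha_{ab}=\Big(\frac1a-\frac1b\Big)\sum_{l=1}^m l\,\pi_{l-1}(a)\,\pi_{l-1}(b).$$
All terms are nonnegative and the first is positive. This proves 2).

At $(x^\circ,s^\circ,0)$, the Jacobian $\partial\nu^m/\partial s$ is diagonal, with entries $-a^{-1}\nu_a\prod_{i\ne a}(1-i/a)\ne0$. The implicit function theorem therefore solves $\nu^m=-\epsilon\Lambda^{-1}u^\circ$ for $s$, which proves 3). ∎

### C. The reset system

Lemma 2 suggests an idealized system in which arbitrary values can be held, at the price of a reset between holds. A *step* starts from a state with $\nu=0$, holds an arbitrary constant input in (7) for a time $\tau\in(0,\bar\tau]$, and then applies (11). A *program* is a finite sequence of steps.

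We fix $\bar\tau$ so small that
$$H(\tau)=[-F\ \ I]\int_0^\tau e^{A_2t}B_2\,dt=\tau\big(I+\mathcal O(\tau)\big)$$
is invertible on $(0,\bar\tau]$. A step can then be specified by its *peak* $\nu^*$, the value of $\nu$ just before the reset. Put $\beta=\|\eta\|+\|\nu^*\|$, with $\eta$ taken at the start of the step. During the step,
$$\dot\nu=\nu^*/\tau+\mathcal O(\beta),\qquad \nu(t)=(t/\tau)\nu^*+\mathcal O(\tau\beta),\tag{12}$$
and at its end,
$$\eta^+=\eta+\tau\big(A_F\eta+\tfrac12B_\eta\nu^*\big)+\mathcal O(\tau^2\beta).\tag{13}$$

A program of duration $T$ is *closed* if it takes $z=0$ to $z=0$. It then maps $\chi$ to $e^{A_1T}(\chi+d)$, and we call $d$ its *displacement*. Multiplying all inputs by $\sqrt\alpha$ multiplies $d$ by $\alpha$. Zero inputs allow us to wait at $z=0$ for any length of time.

For a left eigenvector $\xi$, a loop $z$ on $[0,T]$ and a continuous function $\psi:[0,T]\to\mathbb R^m$, define
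$$\Psi_F(\xi;z,\psi)=\int_0^Te^{-j\theta t}\Big[z^\top R_\xi z+\tfrac13\nu^\top R^0_\xi\nu+\psi^\top R^0_\xi\psi\Big]dt,\tag{14}$$
where $\nu=\zeta-F\eta$ along the loop.

**Lemma 3.** *The reset system has the following properties.*

1. *Every state with $\nu=0$ is steered to $z=0$ by a program with fixed step lengths whose peaks are linear in $\eta$.*
2. *For every $\nu^*\in\mathbb R^m$, the vector $J(0,\nu^*)$ is a limit of displacements of closed programs.*
3. *If $\xi^\top S=0$, then $\Psi_F(\xi;z,\psi)$ is a limit of numbers $\xi^\top d$, where $d$ is the displacement of a closed program.*

*Proof.* 1) Let $v$ be continuous on $[0,1]$. Use steps of length $\tau=1/N$ with peaks $2v(i\tau)$. Then (13) is a consistent Euler scheme for $\dot\eta=A_F\eta+B_\eta v$. Choose finitely many functions $v$ that steer $\eta=0$ to the vectors of a basis. For large $N$, the corresponding discrete end points also form a basis, and 1) follows by linearity.

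We call this program the *correction*. It changes $e^{-A_1t}\chi$ by $\mathcal O(\|\eta\|^2)$ when it starts at a bounded time.

2) Start from the origin with one step of peak $\nu^*$, and let $\tau\to0$. By (12), $\zeta=(t/\tau)\nu^*+\mathcal O(\tau)$ and $\dot\zeta=\nu^*/\tau+\mathcal O(1)$. Skew-symmetry gives $S(\zeta,\dot\zeta)=\mathcal O(1)$. The step therefore ends with $\chi=J(0,\nu^*)+\mathcal O(\tau)$ and $\eta=\mathcal O(\tau)$. Appending the correction proves 2).

3) Use steps of length $\tau=T/N$ with peaks
$$2\nu(i\tau)+(-1)^i\sqrt3\,\psi(i\tau).$$
Denote the resulting trajectory by $(\eta^N,\nu^N)$. The alternating term tends weakly to zero, so (13) gives $\eta^N\to\eta$ uniformly.

By (12), $\nu^N$ is a bounded sawtooth. Over two consecutive steps, its mean is $\nu+o(1)$, and the mean of $\nu^N(\nu^N)^\top$ is $\frac43\nu\nu^\top+\psi\psi^\top+o(1)$. Since $z^N=(\eta^N;F\eta^N+\nu^N)$ in the coordinates $(\eta;\zeta)$, we obtain
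$$\int_0^Te^{-j\theta t}(z^N)^\top R_\xi z^N\,dt\ \longrightarrow\ \Psi_F(\xi;z,\psi).$$
As $\xi^\top S=0$, neither the last term of (8) nor the resets affect $\xi^\top\chi$. Finally, $\eta^N(T)\to0$, so the correction contributes $o(1)$. ∎

### D. Choice of $F$

The middle term in (14) is the price of replacing a smooth signal by a sawtooth. We choose $F$ so that this term does not destroy the signs provided by Lemma 1. The construction uses the regression formula of covariance control [20]. Let
$$\Xi=\{\xi\in\mathbb R^k:\ \xi^\top A_1=0,\ \xi^\top S=0\}.$$

**Lemma 4.** *If the plant passes the test, there is a matrix $F$ such that $A_F$ is Hurwitz and every nonzero $\xi\in\Xi$ satisfies $\Psi_F(\xi;z,\psi)<0$ for some $z$ and $\psi$.*

*Proof.* Loops can be scaled and concatenated, so their Gramians $\int zz^\top dt$ form a convex cone. By (9), each Gramian $\Sigma$ defines the linear functional $\xi\mapsto I_\xi=\operatorname{tr}(R_\xi\Sigma)$ on $\Xi$. By Lemma 1, these functionals lie in no closed half-space bounded by a hyperplane through zero. Being a convex cone, they fill the dual space of $\Xi$.

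By controllability, some Gramian is positive definite. Adding a Gramian that cancels its functional gives a Gramian $\Sigma\succ0$ with
$$\operatorname{tr}(R_\xi\Sigma)=0\qquad\text{for all }\xi\in\Xi.\tag{15}$$
Taking a Schur complement, we write
$$\Sigma=\Sigma_0+\operatorname{diag}(0,W),\qquad \Sigma_0=(I;F_0)\,X\,(I;F_0)^\top,\qquad X\succ0,\quad W\succ0.$$
Integrating $\frac{d}{dt}\eta\eta^\top$ over the corresponding loop gives
$$A_{F_0}X+XA_{F_0}^\top=0.\tag{16}$$

We claim that $\Sigma_0$ is a limit of Gramians. Write $X=\sum_ic_ic_i^\top$. By (16), the functions $z_i(t)=(I;F_0)e^{A_{F_0}t}c_i$ are bounded solutions of (5), and $\sum_iz_iz_i^\top\equiv\Sigma_0$. Follow each of them for a time $T$, joining both ends to the origin in unit time with bounded inputs. Concatenate these loops and multiply by $T^{-1/2}$. The resulting Gramians tend to $\Sigma_0$ as $T\to\infty$. Moreover, $[-F_0\ \ I]\Sigma_0=0$, so along these loops $\int\|\zeta-F_0\eta\|^2dt\to0$.

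Now suppose that a nonzero $\xi\in\Xi$ satisfies $\Psi_{F_0}(\xi;z,\psi)\ge0$ for all $z$ and $\psi$. Taking $z=0$ gives $R^0_\xi\succeq0$. Taking the loops just constructed, with $\psi=0$, and using (15), we get
$$0\le\operatorname{tr}(R_\xi\Sigma_0)=-\operatorname{tr}(R^0_\xi W).$$
Hence $R^0_\xi=0$. Then $I_\xi=\Psi_{F_0}(\xi;z,0)\ge0$ for every loop, which contradicts Lemma 1.

Thus $F_0$ has the required sign property. By compactness, finitely many pairs $(z,\psi)$ serve the whole unit sphere of $\Xi$, so the property persists for $F$ near $F_0$. Take $F=F_0-\varepsilon B_\eta^\top X^{-1}$ with a small $\varepsilon>0$. By (16),
$$A_FX+XA_F^\top=-2\varepsilon B_\eta B_\eta^\top.$$
Since $(A_F,B_\eta)$ is controllable, $A_F$ is Hurwitz. ∎

### E. Null controllability of the reset system

From now on, $F$ is chosen as in Lemma 4. The last part of the next proof is the classical cone argument for controllability with nonnegative inputs [21].

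**Proposition 2.** *If the plant passes the test, then every state with $\nu=0$ can be steered to the origin by a program.*

*Proof.* We first show that every left eigenvector $\xi$ admits a closed program with
$$\xi^\top d<0\ \text{ if }\theta=0,\qquad \xi^\top d\ne0\ \text{ if }\theta\ne0.\tag{17}$$
There are three cases.

- If $\xi^\top S(\mathsf e_a,\mathsf e_b)\ne0$ for some $a<b$, apply Lemma 3, part 2, with $\nu^*=\mathsf e_a\pm\mathsf e_b$. Here $J(0,\nu^*)=\pm\alpha_{ab}S(\mathsf e_a,\mathsf e_b)$.
- If $\xi^\top S=0$ and $\theta=0$, apply Lemma 4 and Lemma 3, part 3.
- If $\xi^\top S=0$, $\theta\ne0$ and (17) fails, then $\Psi_F(\xi;z,\psi)=0$ for all $z,\psi$. Taking $z=0$ gives $R_\xi^0=0$. Hence $I_\xi=0$ on all loops, contrary to Lemma 1.

The unit spheres of the left eigenspaces are compact. Therefore finitely many closed programs, with displacements $d_1,\dots,d_L$, suffice in (17).

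By waiting, give these programs a common duration $T$. Choose $T$ so that the numbers $e^{-j\theta LT}$ are distinct for distinct frequencies and differ from $1$ for $\theta\ne0$. Then $\Phi=e^{-A_1LT}$ has the same left eigenvectors as $A_1$, and only $\theta=0$ gives a positive eigenvalue of $\Phi$.

Run the $L$ programs cyclically, with arbitrary scalings. The displacements obtained form the convex cone $\mathcal C$ generated by
$$\Phi^ie^{-A_1(l-1)T}d_l,\qquad i\ge0,\quad 1\le l\le L.$$
Suppose $\mathcal C\ne\mathbb R^k$. Then the dual cone $\mathcal C^*=\{\xi:\xi^\top d\ge0\text{ for all }d\in\mathcal C\}$ is nonzero, closed and invariant under $\Phi^\top$.

If $\mathcal C^*$ contains a line, then $\mathcal C^*\cap(-\mathcal C^*)$ is a nonzero invariant subspace. Its complexification contains a left eigenvector with $\xi^\top d_l=0$ for all $l$. This contradicts (17).

If $\mathcal C^*$ contains no line, it has a compact convex cross-section. Brouwer's theorem then gives an eigenvector $\xi\in\mathcal C^*$ of $\Phi^\top$ with a positive eigenvalue. Thus $\theta=0$ and $\xi^\top d_l\ge0$ for all $l$, which again contradicts (17).

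Hence $\mathcal C=\mathbb R^k$. We steer the given state to $z=0$ by Lemma 3, part 1, and then apply a closed program with displacement $-\chi$. ∎

## V. Event-triggered Exponential Stabilization

In this section, we pass from the reset system to the sampled model, and then to the plant. Put $\bar u=H(\bar\tau)^{-1}\mathbf 1$. Let $x^*$ be the state of (7) reached from the origin by holding $\bar u$ for the time $\bar\tau$. It has $\nu=\mathbf 1$, so it is regular.

A *schedule* is a finite list of positive inter-event times. A sample is taken at the beginning of each of its intervals.

**Lemma 5.** *Suppose that the plant passes the test. Let $\mathcal D$ be a compact set of regular states with $x^*$ in its interior. For every sufficiently large $\kappa$, there are finitely many schedules and compact sets $\mathcal D_l$ covering $\mathcal D$ such that the $l$-th schedule takes (7), with the sampled feedback (10), from $\mathcal D_l$ into the interior of $\delta_{1/2}\mathcal D$.*

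*Proof.* Fix $x\in\mathcal D$. Apply the reset, then a program leading to the origin, and finally hold $\bar u/2$ for the time $\bar\tau$. The end point is $\delta_{1/2}x^*$. Perturb the peaks slightly so that all their components are nonzero. Every reset now occurs at a regular state, and the end point is still interior to $\delta_{1/2}\mathcal D$.

Replace each reset by the burst of Lemma 2, part 3, with $u^\circ$ equal to the next held value. For $\epsilon>0$, every applied input is then a sample of $K_{11}z$. The end point is a continuous function of the initial state and of $\epsilon$ near $(x,0)$.

Thus all states in a neighbourhood of $x$ can be steered into the interior of $\delta_{1/2}\mathcal D$, for all small $\epsilon>0$. By compactness, all sufficiently large $\kappa$ work for the whole of $\mathcal D$.

Fix such a $\kappa$. A schedule that works for one state works on a closed ball around it. A second use of compactness completes the proof. ∎

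Our triggering rule stores a scale $r$, which equals $r_0$ at the time $t_1$. It repeats the following operation:
$$\text{find the first } l \text{ with } \delta_{1/r}x\in\mathcal D_l,\ \text{ run schedule } l,\ \text{ replace } r \text{ by } r/2.\tag{18}$$

**Proposition 3.** *Under Assumption 1, the following are equivalent.*

**(a)** *The plant passes the test.*

**(b)** *There are $C,\gamma>0$ such that, from every $x(0)$ near the origin, some measurable input achieves*
$$\rho(x(t))+\|u(t)\|\le C\rho(x(0))e^{-\gamma t},\qquad t\ge0.$$

**(c)** *There are a gain $K_{11}$ with $A_K$ Hurwitz, priming data $(\bar u,\bar\tau)$, a triggering rule whose inter-event times take finitely many positive values, and constants $c,C,\gamma>0$ with the following property. For every $K_{12}$ and $K_n$, including $K_{12}=0$ and $K_n=0$, there is $\bar r>0$ such that the primed implementation of (2) satisfies*
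$$\rho(x(t))+\|u(t)\|\le Cr_0e^{-\gamma t},\qquad t\ge0,$$
*whenever $0<r_0\le\bar r$ and $\rho(x(0))\le cr_0$.*

*Proof.* (a) ⇒ (c). Fix $\mathcal D$, and take $\kappa$ so large that Lemma 5 applies and $A_K$ is Hurwitz. Choose $c>0$ so that holding $\bar u$ for the time $\bar\tau$ takes (7) from $\{\rho\le c\}$ into the interior of $\mathcal D$.

In the variables $\delta_{1/r}x$ and $u/r$, the nonlinearities of the plant and the controller become
$$r^{-2}g_1(r^2y,rz,ru),\qquad r^{-1}g_2(r^2y,rz,ru),\qquad r^{-1}K(r^2y;rz).$$
As $r\to0$, these converge uniformly on compact sets to $Q(z,u)$, $0$ and $K_{11}z$, respectively. By Gronwall's inequality, the rescaled solutions converge to those of the model, uniformly over the priming interval and over the finitely many schedules.

Hence there is $\bar r>0$ such that the following holds for $r\le\bar r$. Priming with $r\bar u$ takes the plant from $\{\rho\le cr\}$ into $\delta_r\mathcal D$. Schedule $l$ takes it from $\delta_r\mathcal D_l$ into $\delta_{r/2}\mathcal D$. In both cases $\rho(x)+\|u\|\le C_1r$ along the way, with $C_1$ determined by the model.

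The rule (18) is therefore well defined for all time. If $T_{\max}$ is the largest duration of a schedule, the estimate follows with $\gamma=(\ln2)/T_{\max}$.

(c) ⇒ (b). For $x(0)\ne0$, take $r_0=\rho(x(0))/c$.

(b) ⇒ (a). Suppose that the test fails at $\xi$. Fix $y^0\in\mathbb R^k$ and start from $(r^2y^0;0)$, using the input given by (b). Then $\|y\|=\mathcal O(r^2e^{-2\gamma t})$ and $\|(z;u)\|=\mathcal O(re^{-\gamma t})$. It follows that $g_1-Q=o(r^2)e^{-2\gamma t}$ as $r\to0$, uniformly in $t$. Integrating $\frac{d}{dt}(e^{-j\theta t}\xi^\top y)$ over $[0,\infty)$ gives
$$\int_0^\infty e^{-j\theta t}\xi^\top Q(z,u)\,dt=-r^2\xi^\top y^0+o(r^2).\tag{19}$$

The pair $(z,u)$ does not quite solve (5). To correct it, choose $K_0$ with $A_2+B_2K_0$ Hurwitz, and let
$$\dot{\tilde z}=(A_2+B_2K_0)\tilde z+g_2(y,z,u),\qquad \tilde z(0)=0.$$
The $L^2$ norm of $\tilde z$ is $\mathcal O(r^2)$. The pair $(z-\tilde z,\,u-K_0\tilde z)$, extended by zero to negative times, is a square-integrable solution of (5). Its integral $I_\xi$ differs from (19) by $\mathcal O(r^3)$.

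If $\theta=0$, take $y^0=\xi$, which gives $I_\xi<0$ for small $r$. If $\theta\ne0$, take $y^0$ with $\xi^\top y^0\ne0$, which gives $I_\xi\ne0$. Both conclusions contradict Lemma 1. ∎

**Remark 1.** The gain and the rule depend only on $A_1,A_2,B_2$ and $Q$. Neither the center manifold nor the stability of the reduced system enters the design. Since each schedule ends in the interior of its target, sufficiently small timing errors are tolerated at all scales. In particular, the events can be placed on a fine enough clock grid.

**Remark 2.** The necessity of the test concerns the weighted estimate in (b). It does not exclude weaker estimates obtained from cubic or higher terms. In Examples 1 and 2 of the arXiv version of [6], we have $Q=0$, and no exponential convergence is possible at all. There $\dot y/y$ is linear in $z$, so a nonzero $y$ cannot tend to zero while $z$ decays exponentially.

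### A. Example 1: The nonholonomic integrator

The plant $\dot y=z_1u_2-z_2u_1$, $\dot z=u$ passes the test. Here a rule can be written down by hand. Sample the linear law $u=-(z_1;z_2/2)$. An interval of length $\tau$ gives
$$z_1^+=(1-\tau)z_1,\qquad z_2^+=(1-\tau/2)z_2,\qquad y^+=y+\tau z_1z_2/2.$$
The ratio $\varphi=y/(z_1z_2)$ therefore obeys
$$\varphi^+=\frac{\varphi+\tau/2}{(1-\tau)(1-\tau/2)}.$$

Use $\tau=1/2$ when $\varphi\le-0.387$, and $\tau=1/4$ otherwise. The two maps are $(8\varphi+2)/3$ and $(32\varphi+4)/21$, and this rule leaves the interval $[-2/5,-4/11]$ invariant. On this interval $z$ decays exponentially, and so does $y=\varphi z_1z_2$.

The interval is reached in at most two holds from any state with $z_1z_2\ne0$. If $\varphi<-1$, then $\varphi^+$ takes every negative value as $\tau$ ranges over $(2,-2\varphi)$. If $\varphi>-1$, a value of $\tau$ slightly below $2$ gives $\varphi^+<-1$. If $\varphi=-1$, the choice $\tau=1/2$ does so.

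For every controller (2), this plant has a curve of states with $K(x)=0$. These are equilibria under any triggering rule with a plain start. Priming therefore cannot be dropped from Proposition 3 in general.

### B. Example 2: The MIP robot

In the model of [6], the center state is $y=x_1$, and
$$\dot x_1=(1-x_1^2)(\tanh^{-1}x_2)\,x_6.$$
Hence $Q=x_2x_6$. In the linearization, $x_2$ is driven only by $u_1$ and $x_6$ only by $u_2$, through nonzero transfer functions. Thus $\Pi_{\pm1}(-j\omega,j\omega)$ has a zero diagonal and, for almost all $\omega$, nonzero off-diagonal entries. It is indefinite, and the robot passes the test.

The same calculation applies when the heading angle, whose derivative is $x_6$, is appended to $z$. By Proposition 3, a suitable linear controller with a primed hold brings the entire posture to the origin exponentially, from all nearby initial states. In [6], with different gains, the heading is left uncontrolled and the reduced dynamics is cubic, so the convergence is of order $t^{-1/2}$.

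## VI. Event-triggered Control without Priming

The event times have no effect on a closed-loop solution along which the input is constant. For analytic single-input systems, it is enough to exclude such solutions.

**Assumption 2.** The controller (2) is real analytic. In some neighbourhood of the origin, $x\equiv0$ is the only solution of the continuous-time loop along which $u$ is constant on a time interval of positive length.

The idea is to let an unstable sampling period amplify a small seed until the rule (18) can take over.

**Proposition 4.** *Let Assumption 1 hold with $m=1$, and let the plant be real analytic and pass the test. There is a gain $K_{11}$, with $A_K$ Hurwitz, for which the following holds. For every controller (2) with this gain that satisfies Assumption 2, there are a triggering rule with a plain start and constants $C,\gamma>0$ such that*
$$\|x(t)\|\le C\|x(0)\|^{1/16}e^{-\gamma t},\qquad t\ge0,$$
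*for all $x(0)$ near the origin. The inter-event times have a uniform positive lower bound.*

*Proof.* *Step 1: the gain.* Since $m=1$, we have $S=0$. Sampling the model with period $\tau=3\epsilon$ gives
$$z^+=Mz,\qquad \chi^+=e^{A_1\tau}\chi+\Gamma(z),$$
where $\Gamma$ is quadratic with coefficients $\mathcal O(\epsilon)$. In the coordinates $(\eta;\nu)$,
$$M=\begin{bmatrix}I+3\epsilon A_F+\mathcal O(\epsilon^2)&\mathcal O(\epsilon)\\ \mathcal O(\epsilon)&-2+\mathcal O(\epsilon)\end{bmatrix}.$$
For small $\epsilon$, the matrix $M$ has a simple eigenvalue $\mu$ near $-2$. Its left and right eigenvectors tend to $(0;1)$. Let $z_\mu$ be the right eigenvector with $\nu=1$. The other eigenvalues are $1+3\epsilon\lambda+o(\epsilon)$, with $\lambda$ an eigenvalue of $A_F$, so they lie inside the unit disc.

Consider an orbit $(x_{-i})_{i\ge0}$ of this map that decays exponentially as $i\to\infty$. Its component in the stable subspace of $M$ vanishes, so $z_{-i}=a\mu^{-i}z_\mu$ for some $a\in\mathbb R$. Since $e^{A_1t}$ grows at most polynomially, its final point is
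$$(a^2\chi_\mu;\,az_\mu),\qquad \chi_\mu=\sum_{i\ge1}\mu^{-2i}e^{A_1\tau(i-1)}\Gamma(z_\mu)=\mathcal O(\epsilon).\tag{20}$$

Choose $\mathcal D$ in Lemma 5 so that its interior also contains the two states $(0;0;\pm1)$. Fix $\kappa$ so large that the proof of Proposition 3 applies, $|\mu|>7/4$, and $(\chi_\mu;\pm z_\mu)$ are interior to $\mathcal D$.

Let $\mathcal T$ be the period-$\tau$ map of the actual plant and controller. The matrix $D\mathcal T(0)$ is block triangular, with diagonal blocks $e^{A_1\tau}$ and $M$. Let $\ell$ be its left eigenfunctional for $\mu$. For large $\kappa$, we have $\ell(0;B_2)\ne0$.

*Step 2: a seed.* Let $\phi(t,x)$ be the solution of (1) from $x$ with the constant input $K(x)$. The function
$$\Theta(x)=\int_\tau^{2\tau}|K(\phi(t,x))-K(x)|^2\,dt$$
is analytic near the origin. By Assumption 2, its zero at the origin is isolated: if $\Theta(x)=0$, analyticity in $t$ makes $\phi(\cdot,x)$ a closed-loop solution with constant input.

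Put $\varrho=\|x(0)\|$, which we may assume is positive. Theorem 1 gives a time $t^*\in[\tau,2\tau]$ at which
$$\Delta u=K(\phi(t^*,x(0)))-K(x(0))\qquad\text{satisfies}\qquad |\Delta u|\ge c_1\varrho^p.$$

Fix $\tau^\#>0$ so small that $b=(0;\int_0^{\tau^\#}e^{A_2t}B_2\,dt)$ satisfies $\ell(b)\ne0$. Consider two ways of reaching the time $t^*+\tau^\#$, one with no intermediate event and one with an event at $t^*$. Their end points $x_0'$ and $x_0''$ are $\mathcal O(\varrho)$, and
$$x_0''-x_0'=(b+o(1))\,\Delta u\qquad\text{as }\varrho\to0.\tag{21}$$

*Step 3: amplification.* Put $x_i'=\mathcal T^ix_0'$ and $x_i''=\mathcal T^ix_0''$. Choose a norm on $\ker\ell$ in which $D\mathcal T(0)$ has norm at most $5/4$. By (21), the difference $x_0''-x_0'$ lies in a fixed cone on which the component in $\ker\ell$ is bounded by a constant times $|\ell|$.

On a small ball around the origin, $D\mathcal T$ is close to $D\mathcal T(0)$. There, differences of orbits remain in this cone, and $|\ell|$ grows by a factor of at least $3/2$ per step. As long as both orbits stay in the ball,
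$$|\ell(x_i''-x_i')|\ge c_2(3/2)^i\varrho^p.\tag{22}$$

Define
$$\vartheta=e^{1/(32p)},\qquad r_i=\vartheta^i\varrho^{1/4},\qquad N_0=\lceil3p\ln(1/\varrho)\rceil.$$
For small $\varrho$, we have $r_{N_0}\le\varrho^{1/8}$ and $(3/2)^{N_0}\varrho^p\ge1$. Let $N$ be the first index at which one of the two orbits satisfies $\rho\ge r_N$, and denote that orbit by $(x_i)$.

By (22), $N\le N_0$ for small $\varrho$. Also $N\to\infty$ as $\varrho\to0$, because $\mathcal T$ is Lipschitz and $\rho(x_0)=\mathcal O(\varrho^{1/2})$. The rule selects this orbit by predicting both from $x(0)$.

*Step 4: handover.* As in Proposition 3, the rescaled maps $\delta_{1/r}\circ\mathcal T\circ\delta_r$ converge uniformly on compact sets to the map of Step 1. In particular, $\rho(x(t))=\mathcal O(r_N)$ until the state reaches $x_N$.

Take any sequence of initial states tending to zero. Along a subsequence, $\delta_{1/r_N}x_{N-i}$ converges for every $i\ge0$. The limit is an orbit of the model with $\rho\le\vartheta^{-i}$ for $i\ge1$ and $\rho\ge1$ for $i=0$. Its final point is therefore of the form (20), with $a\ne0$.

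Put $r=|\nu(x_N)|$. Along the subsequence, $\delta_{1/r}x_N$ tends to one of the points $(\chi_\mu;\pm z_\mu)$, which are interior to $\mathcal D$. It follows that, for all small $\varrho$,
$$x_N\in\delta_r\mathcal D,\qquad r=\mathcal O(\varrho^{1/8}).$$
From this time on we apply (18), starting with the scale $r$.

The handover time satisfies $t_h\le C_2\ln(1/\varrho)$. Let $\gamma_0$ be the rate in Proposition 3. Then
$$\rho(x(t))\le C\varrho^{1/8}\min\{1,e^{-\gamma_0(t-t_h)}\}.$$
Taking $\gamma=\min\{\gamma_0,1/(16C_2)\}$ gives $\rho(x(t))\le C\varrho^{1/16}e^{-\gamma t}$, which implies the stated estimate. Every inter-event time is at least $\min\{\tau,\tau^\#\}$ or belongs to one of the finitely many schedules. ∎

**Remark 3.** Unlike the rule (18), the start-up phase in Proposition 4 uses the exact plant model. We have not tried to optimize the exponent $1/16$.

### A. Example 3: Failure of the Reduction Theorem

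Consider
$$\dot y=z_1^2-z_2^2,\qquad \dot z_1=z_2,\qquad \dot z_2=u.$$
The vector field never takes a value $(-\varepsilon;0;0)$ with $\varepsilon>0$. By Brockett's condition [7], no continuous static feedback makes the origin asymptotically stable.

On the other hand, $\Pi_1(-j\omega,j\omega)=\omega^{-4}-\omega^{-2}$ takes both signs, so the plant passes the test. Take the gain $K_{11}=[k_1\ \ k_2]$ from Proposition 4 and the linear controller $u=K_{11}z+y$.

Assumption 2 holds. If $u$ is constant along a solution, then $z$ and $y$ are polynomials in $t$. If $z_1\not\equiv0$, then $y$ has degree $2\deg z_1+1$, so $K_{11}z+y$ cannot be constant. Thus $z\equiv0$, which forces $u=0$ and $y=0$.

On the center manifold, $z_1=-y/k_1+\mathcal O(y^2)$ and $z_2=\mathcal O(y^2)$. The reduced system is
$$\dot y=y^2/k_1^2+\mathcal O(|y|^3),$$
so the continuous-time loop is unstable. By Proposition 4, an event-triggered implementation of the same linear controller is Lyapunov stable and Zeno-free, and converges exponentially from every initial state near the origin.

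## VII. Conclusions

In this work, we showed that slow convergence along a center manifold, and even instability on it, need not be passed on to an event-triggered implementation. For plants whose center dynamics has no term quadratic in the input, a frequency-domain test decides whether a local weighted exponential estimate can be achieved by any input. When it can, a high-gain linear controller with a primed hold and finitely many inter-event times achieves it. For analytic single-input systems satisfying Assumption 2, exponential convergence is obtained without priming.

The construction uses compactness, and we have not estimated the gain, the decay rate or the region of attraction. It remains open to characterize which prescribed gains admit such a trigger, to treat terms quadratic in the input, and to decide when priming can be removed with several inputs.

## References

[1] P. Tabuada, "Event-triggered real-time scheduling of stabilizing control tasks," *IEEE Trans. Autom. Control*, vol. 52, 2007.

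[2] A. V. Proskurnikov and M. Mazo Jr., "Lyapunov event-triggered stabilization with a known convergence rate," arXiv:1803.08980.

[3] J. Carr, *Applications of Centre Manifold Theory*. Springer, 1981.

[4] B. Hamzi, W. Kang and A. J. Krener, "The controlled center dynamics," *Multiscale Model. Simul.*, vol. 3, 2005.

[5] A. Saradagi, A. D. Mahindrakar and P. Tallapragada, "Event-triggered stabilization for nonlinear systems with center manifolds," *Proc. IEEE CDC*, pp. 751–756, 2020.

[6] A. Saradagi, V. Muralidharan, A. D. Mahindrakar and P. Tallapragada, "Event-triggered control for nonlinear systems with center manifolds," *IEEE Trans. Autom. Control*, vol. 69, no. 10, pp. 7051–7058, 2024; arXiv:2110.10660.

[7] R. W. Brockett, "Asymptotic stability and feedback stabilization," in *Differential Geometric Control Theory*. Birkhäuser, 1983.

[8] F. H. Clarke, Y. S. Ledyaev, E. D. Sontag and A. I. Subbotin, "Asymptotic controllability implies feedback stabilization," *IEEE Trans. Autom. Control*, vol. 42, 1997.

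[9] R. T. M'Closkey and R. M. Murray, "Exponential stabilization of driftless nonlinear control systems using homogeneous feedback," *IEEE Trans. Autom. Control*, vol. 42, 1997.

[10] P. Morin and C. Samson, "Exponential stabilization of nonlinear driftless systems with robustness to unmodeled dynamics," *ESAIM Control Optim. Calc. Var.*, vol. 4, pp. 1–35, 1999.

[11] A. Zuyev, "Exponential stabilization of nonholonomic systems by means of oscillating controls," arXiv:1503.04413.

[12] J.-M. Coron and I. Rivas, "Quadratic approximation and time-varying feedback laws," *SIAM J. Control Optim.*, vol. 55, 2017.

[13] R. W. Brockett, "Controllability with quadratic drift," *Math. Control Relat. Fields*, vol. 3, 2013.

[14] K. Beauchard and F. Marbach, "Quadratic obstructions to small-time local controllability for scalar-input differential systems," arXiv:1705.07991.

[15] M. J. Khojasteh, P. Tallapragada, J. Cortés and M. Franceschetti, "The value of timing information in event-triggered control," arXiv:1609.09594.

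[16] E. Bierstone and P. D. Milman, "Semianalytic and subanalytic sets," *Publ. Math. IHÉS*, vol. 67, 1988.

[17] A. Anta and P. Tabuada, "To sample or not to sample: Self-triggered control for nonlinear systems," *IEEE Trans. Autom. Control*, vol. 55, 2010.

[18] J. C. Willems and H. L. Trentelman, "On quadratic differential forms," *SIAM J. Control Optim.*, vol. 36, 1998.

[19] D. Young, "On Richardson's method for solving linear systems with positive definite matrices," *J. Math. and Phys.*, vol. 32, 1953.

[20] A. Hotz and R. E. Skelton, "Covariance control theory," *Int. J. Control*, vol. 46, 1987.

[21] R. F. Brammer, "Controllability in linear autonomous systems with positive controllers," *SIAM J. Control*, vol. 10, 1972.
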